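\documentclass[9pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{The Gain of Network Coding for Kalman Filtering Over Multi-Hop Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines, up to a logarithmic factor, how much network coding can improve on forwarding in Kalman filtering over a relay network. The network is acyclic with at most $H$ relays on any path, and packet losses are independent given the channel gains. Each node sends one unacknowledged packet per step, and the filter uses the measurements that it recovers exactly. Suppose that each measurement has signal-to-noise ratio at most $\beta$. We show that for every linear plant and every network code there exists a forwarding policy whose expected error covariance is at most $O((1+\beta)H\log(H+1))$ times that of the code, at all times and in the positive semi-definite order. The factor does not depend on the size of the network, the state dimension or the link qualities. Conversely, there are networks in which XOR relays outperform every forwarding policy by a factor of $(1+\beta)(H+2)/16$. For one layer of relays and monotone submodular one step criteria, the largest gain is exactly $e/(e-1)$.
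\end{abstract}

\section{Introduction}
Packet losses degrade a Kalman filter and can make it unstable \cite{Sinopoli}. Relays offer additional routes to the estimator, and with them comes the question of what a relay should send. In \cite{QOA} a relay sends the XOR of two quantized measurements. Leong and Quevedo \cite{LQ} let each of several relays either forward one measurement or send an XOR, and choose the configuration that minimizes the expected error covariance. They compare the two operations analytically for two sensors and one relay, report simulations for larger cases, and leave multi-hop networks and other relay strategies open. Behind these problems lies a basic question. In an arbitrary network, how much estimation accuracy is lost if the relays never code?

Related questions have been studied for long-run throughput. Network coding achieves the cut-set capacity of wireless erasure networks \cite{Dana,Lun}, and for a single source so does forwarding if the destination acknowledges packets \cite{SmithHassibi}. The closest earlier work is that of Gummadi, Massouli\'e and Sreenivas \cite{Gummadi}. They show that, under independent losses, routing without feedback retains a fraction $1-1/e$ of the unicast capacity across one layer of relays, and they extend their analysis to layered networks. Coding gaps for broadcast in radio networks are studied in \cite{Alon}. These throughput results average over many transmissions. A filter that needs the current measurements has a single transmission per node, so that the supply of packets at different relays is random and correlated, and its error depends on which measurements arrive together. For estimation over multi-hop networks, stability conditions are known for tree networks \cite{QAJ} and for nodes that compute and exchange state estimates \cite{Gupta}. We are not aware of an earlier bound on the gain of coding that holds for the error covariance in general networks.

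In this note we consider acyclic networks with independent losses, no acknowledgments within a step, and at most $H$ relays on any path. The codes may be nonlinear and may know every packet loss in advance but, as in \cite{LQ}, their task is to deliver measurements exactly. The results are as follows.
\begin{itemize}
\item Forwarding can deliver each sensor's measurement with at least $1/O(H\log(H+1))$ times the probability with which a given code delivers it. If single measurements have signal-to-noise ratio (SNR) at most $\beta$, it can match the code's expected error covariance within a factor $O((1+\beta)H\log(H+1))$, for any vector plant and at all times (Theorem \ref{main_thm}).
\item For every $H$ and $\beta$, XOR relays can gain a factor $(1+\beta)(H+2)/16$ over all forwarding policies (Theorem \ref{converse_thm}). The worst-case gain therefore has order $(1+\beta)H$, up to the logarithm.
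\item For $H=1$, which is the topology of \cite{LQ}, the worst-case gain in a monotone submodular one step criterion is $e/(e-1)$, with no restriction on the SNR (Theorem \ref{special_thm}).
\end{itemize}

In the forwarding rule behind the first result, each packet carries a score. A relay forwards the packet with the highest score, after charging a toll for the competition that its copies will cause downstream. The tolls resemble congestion prices \cite{Kelly}, and we analyze them with correlation inequalities from percolation theory. Their existence follows from a fixed point theorem, and we do not give an efficient algorithm for computing them.

\section{System model}
\label{model_sec}
The process and the measurements of the $M$ sensors are
\begin{equation*}
x_{k+1}=Ax_k+w_k,\qquad y_{i,k}=C_ix_k+v_{i,k},
\end{equation*}
with $x_k\in\mathbb{R}^n$ and $y_{i,k}\in\mathbb{R}$. The variables $x_0$, $w_k$, $v_{i,k}$ are independent, zero mean and Gaussian, with covariances $P_0>0$, $Q>0$ and $R_{i,k}>0$. Each measurement occupies a packet of $b$ bits. We follow \cite{LQ} in treating the quantization error as additive noise, which is included in $R_{i,k}$. With $\Sigma_k$ the covariance of $x_k$, the largest SNR of a single measurement is
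\begin{equation}
\label{beta_defn}
\beta\triangleq\sup_{i,k}\,C_i\Sigma_kC_i^T/R_{i,k}.
\end{equation}
In \cite{LQ} the quantization noise has variance $\delta_b\E[y_{i,k}^2]$ for a constant $\delta_b$ that depends only on $b$. In that model $\beta\leq1/\delta_b$ for every plant.

The sensors, relays and gateway form a finite directed acyclic graph. By a \emph{node} we mean a sensor or a relay. Sensors have no incoming links, and every node lies on a path from a sensor to the gateway. The network has \emph{depth} $H\geq1$ if each such path contains at most $H$ relays. We write
\begin{equation}
\label{kappa_defn}
d\triangleq H+1,\qquad \kappa\triangleq2+4d\,\big(5+4\ln(3d)\big).
\end{equation}

In each step the nodes transmit in topological order, and each broadcasts one packet of $b$ bits. Link $e$ is \emph{open} in step $k$, meaning that the packet is received over it, with probability $\lambda_{e,k}$, independently over links and steps. These probabilities are set by the fading gains and given transmit powers, and the gateway learns them before the step. We condition on the fading throughout, so the $\lambda_{e,k}$ are arbitrary given numbers. Packets are discarded at the end of a step.

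\begin{definition}
In a \emph{coded policy}, each node sends an arbitrary function of its measurement or of the packets it has received. The functions may depend on a random seed and on the states of all links in the current and earlier steps. A measurement is \emph{recovered} if, given the seed and the link states, the packets at the gateway determine it for all values of the $M$ sensor packets.
\end{definition}

\begin{definition}
In a \emph{forwarding policy}, each sensor sends its measurement and each relay sends a copy of one received packet, or an empty packet. A relay's choice may depend on a possibly random configuration issued by the gateway before the step, on private randomness, and on the headers of the packets it has received. The procedure used in one step is called a \emph{forwarding rule}.
\end{definition}

Configurations may depend on everything that happened to the packets in earlier steps. Neither headers nor configurations carry measurement data, and we do not count their length for either class. The XOR configurations of \cite{LQ} are coded policies with $H=1$. Relays that average measurements or compute estimates are outside the scope of this note.

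\section{Kalman filter with multi-hop relays}
\label{KF_sec}
Let $\theta_{i,k}=1$ if $y_{i,k}$ is recovered and $\theta_{i,k}=0$ otherwise. For $r\in[0,\infty)^M$ and $X>0$ define
\begin{equation*}
\begin{split}
J_k(r)&\triangleq\textstyle\sum_ir_iC_i^TR_{i,k}^{-1}C_i,\qquad
\Pi_k(X,r)\triangleq(X^{-1}+J_k(r))^{-1},\\
f_k(X,r)&\triangleq A\Pi_k(X,r)A^T+Q.
\end{split}
\end{equation*}
The prediction error covariance at the gateway obeys $P_{k+1}=f_k(P_k,\theta_k)$. Superscripts $\mathrm c$ and $\mathrm f$ will distinguish coded and forwarding policies.

By linear least squares estimation, for any matrix $B$,
\begin{equation}
\label{variational}
\begin{split}
\Tr B\Pi_k(X,r)B^T=\min_{L_1,\dots,L_M}\Big\{&\big\|\big(B-\textstyle\sum_iL_iC_i\big)X^{1/2}\big\|^2\\
&+\textstyle\sum_iR_{i,k}\|L_i\|^2/r_i\Big\}.
\end{split}
\end{equation}
The norm is the Frobenius norm, and when $r_i=0$ we require $L_i=0$ and omit the corresponding term. Hence $f_k$ is increasing and concave in $X$, and decreasing in $r$. Also $\Pi_k(cX,r/c)=c\Pi_k(X,r)$, so that
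\begin{equation}
\label{scaling}
f_k(cX,r/c)\leq cf_k(X,r),\qquad c\geq1.
\end{equation}
The next two lemmas are all that we will use about coded policies.

\begin{lemma}
\label{jensen_lemma}
For any policy, let $\bar P_0=P_0$ and $\bar P_{k+1}=f_k(\bar P_k,\E\theta_k)$. Then $\E P_k\geq\bar P_k$ for all $k$.
\end{lemma}
\begin{proof}
For any vector $z$, the quantity $z^TP_{k+1}^{-1}z$ equals
$$\min_x\big\{x^T(P_k^{-1}+J_k(\theta_k))x+(z-Ax)^TQ^{-1}(z-Ax)\big\}.$$
The expectation of a minimum is at most the minimum of the expectations, so $\E[P_k^{-1}]\leq\bar P_k^{-1}$ by induction. Convexity of the matrix inverse gives $\E P_k\geq(\E[P_k^{-1}])^{-1}\geq\bar P_k$.
\end{proof}

\begin{lemma}
\label{menger_lemma}
In each step of a coded policy, the sensors whose measurements are recovered are joined to the gateway by open paths, no two of which share a node.
\end{lemma}
\begin{proof}
Fix the seed and the link states, and let $I$ be the recovered set. Let $U$ be a set of nodes meeting every open path from $I$ to the gateway. Once the measurements outside $I$ are fixed, the packets at the gateway are a function of the packets sent by $U$. They determine the measurements in $I$, so $2^{b|U|}\geq2^{b|I|}$. Menger's theorem now gives the paths.
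\end{proof}

\section{Forwarding with scores and tolls}
\label{rule_sec}
In this section we fix one step and omit the index $k$. Let $r_i$ be the probability that a given coded policy recovers measurement $i$. Our goal is Lemma \ref{mass_lemma}, which provides random weights on the forwarded measurements with prescribed means and small fluctuations. These weights will multiply the filter gains in (\ref{variational}).

We use three known inequalities for independent real random variables.
\begin{enumerate}
\item[(H)] Two bounded functions that are both nondecreasing, or both nonincreasing, have nonnegative covariance \cite{Harris}.
\item[(BK)] The probability that an event $E$ occurs $j$ times, with witnesses on disjoint sets of variables, is at most $\Pp(E)^j$ \cite{BK,AGH}.
\item[(MR)] Let $N\geq0$ be a function of the variables and $N^{(e)}$ its infimum over the $e$th variable. If $N-N^{(e)}\leq1$ for all $e$ and $\sum_e(N-N^{(e)})\leq dN$, then for $t>0$ \cite{MR}
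$$\Pp(N\leq\E N-t)\leq\exp\Big(-\frac{t^2}{2(d\,\E N+t/3)}\Big).$$
\end{enumerate}

\subsection{The rule}
Replace the gateway by one \emph{terminal} for each of its incoming links. Put $\delta=1/(4d)$, and give each link an independent \emph{mark} $\xi_e$, which is zero if the link is closed and uniform on $[1-\delta,1]$ if it is open. The receiver draws the uniform variable, whose purpose is to break ties. The collection of marks is denoted by $\omega$.

A configuration consists of an initial score $\sigma_i\in[0,\bar\sigma]$ for each sensor and a \emph{toll} $\tau_u$ for each node. A toll is a continuous nondecreasing function on $[0,\bar\sigma]$ with $\tau_u(0)=0$. The \emph{input} of sensor $i$ is $\sigma_i$. A node $u$ with input $\bar a$ writes in its header the \emph{output} $a$ defined by
\begin{equation}
\label{toll_eqn}
a+\tau_u(a)=\bar a.
\end{equation}
A link $e$ leaving $u$ then offers the score $\xi_ea$. The input of a relay or terminal is the largest offer it receives, and a relay forwards the packet with that offer. Packets with score zero are treated as empty. The output is a continuous, strictly increasing function of the input, and is no larger than the input.

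Applying these operations along a single path, with no competing packets, defines the inputs and outputs \emph{along the path}. The \emph{value} $\val(\pi)$ of a path $\pi$ to a terminal is its input at the terminal. Values are nondecreasing in the marks. Almost surely no two paths from sensors to a terminal have the same positive value, since one of them has a link that the other lacks.

Let $V_z$ be the largest value of a path from a sensor to the terminal $z$. If $V_z>0$, we call the maximizing path $\pi_z$ the \emph{winner} and denote its sensor by $o(z)$. By strict monotonicity, the inputs along $\pi_z$ are the actual inputs of its nodes, and $z$ receives the measurement of $o(z)$. Define
\begin{equation}
\label{mass_defn}
m_i\triangleq\!\!\sum_{z:\,o(z)=i}\!\!V_z,\qquad
Y\triangleq\sum_i\sigma_i\E m_i=\sum_z\E[V_z\sigma_{o(z)}],
\end{equation}
where terminals with $V_z=0$ contribute nothing. Thus $m_i=0$ unless measurement $i$ is delivered.

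Let $V_z(u,a)$ be the largest value of a path from $u$ to $z$ that starts with output $a$. Let $V_z^{-u}$ be the largest value of a path from a sensor to $z$ that avoids $u$. Empty maxima are zero. The \emph{load} of $u$ is $\ell_u=\sum_z\ell_{u,z}$, where
\begin{equation}
\label{load_defn}
\ell_{u,z}(a)\triangleq\E\big[V_z(u,a)\one\{V_z(u,a)>V_z^{-u}\}\big].
\end{equation}
It is the expected total score that a packet injected at $u$ would collect at the terminals. A configuration is \emph{balanced} if $\tau_u=\ell_u$ for every node.

\subsection{Correlation between terminals}

\begin{lemma}
\label{variance_lemma}
In a balanced configuration, for any vectors $h_i$ in a Euclidean space with $\|h_i\|\leq1$,
$$\E\sum_im_i^2\leq2Y,\qquad\E\Big\|\sum_i(m_i-\E m_i)h_i\Big\|^2\leq4Y.$$
\end{lemma}
\begin{proof}
Fix terminals $z\neq z'$ and thresholds $t,t'>0$. The \emph{outcome} at $z$ is the winner together with its marks if $V_z>t$. Otherwise it is the empty path, to which we assign the value $t$. The outcome at $z'$ is defined in the same way using $t'$.

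Take independent copies $\omega,\omega'$ of the marks. Let $\pi$ be the outcome at $z$ in $\omega$, and $\pi'$ the outcome at $z'$ in $\omega'$. Say that $\pi'$ \emph{disturbs} $z$ if some node $u$ of $\pi'$, with output $a$ along $\pi'$, satisfies
$$V_z(u,a)>\max\{t,V_z^{-u}\}\quad\textrm{in }\omega.$$
Define symmetrically when $\pi$ disturbs $z'$, and let $\varepsilon(t,t')$ be the probability that either happens. If $\pi$ and $\pi'$ share a node, then almost surely the one whose output there is at least as large disturbs the other terminal. In the absence of a disturbance the paths are therefore disjoint.

\emph{Claim: the joint law of the two outcomes in a single copy of the marks is at least, as a measure, the law of $(\pi,\pi')$ restricted to the event of no disturbance.}

To prove this, regard $\pi,\pi'$ as fixed disjoint possible outcomes. Write $\omega^\pi$ for $\omega$ with the marks on $\pi$ overwritten by those of $\pi$, and similarly $\omega^{\pi,\pi'}$. Let $E(\pi,\pi')$ be the event that, in $\omega^\pi$,
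\begin{enumerate}
\item[(i)] no path from a sensor to $z$ has value above $\val(\pi)$;
\item[(ii)] $V_z(u,a)\leq\val(\pi)$ for each node $u$ of $\pi'$, where $a$ is its output along $\pi'$.
\end{enumerate}
Define $E(\pi',\pi)$ symmetrically. As a reference measure on outcomes, use the product of the laws of the marks on each path, and unit mass on the empty path. At $(\pi,\pi')$ the restricted law in the claim has density $\Pp(E(\pi,\pi'))\Pp(E(\pi',\pi))$. The density of the single-copy law is the probability that $\pi,\pi'$ are the outcomes in $\omega^{\pi,\pi'}$. Both events $E$ are decreasing in $\omega$. By (H), it suffices to show that $\pi,\pi'$ are the outcomes in $\omega^{\pi,\pi'}$ whenever both events occur.

Suppose they are not. Call the inputs and outputs along $\pi,\pi'$ \emph{planted}, with planted inputs $\val(\pi),\val(\pi')$ at $z,z'$. In $\omega^{\pi,\pi'}$ some path from a sensor then reaches a vertex $w$ of $\pi\cup\pi'\cup\{z,z'\}$ with more than the planted input. Choose such a path with the fewest links, and assume by symmetry that $w\in\pi\cup\{z\}$. Let $u$ be its last node before $w$ that lies on $\pi\cup\pi'$, or its sensor if there is none. In the former case, minimality shows that its output at $u$ is at most the planted one. So the segment from $u$ to $w$, started with the planted output (or the sensor's own output), exceeds the planted input at $w$.

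This segment contains no link of $\pi$ or $\pi'$. Indeed, its interior avoids both paths, and a single link of $\pi$ would reproduce the planted input. Its marks are thus the same in $\omega^\pi$. Continuing from $w$ along $\pi$ gives a value above $\val(\pi)$ in $\omega^\pi$. If $u\in\pi'$ this contradicts (ii). Otherwise, after prepending the initial part of $\pi$ when $u\in\pi$, it contradicts (i). The claim follows.

By the claim, the two outcomes in a single copy share a node with probability at most $\varepsilon(t,t')$, and their joint law is within total variation distance $\varepsilon(t,t')$ of the product of their laws. A union bound and (\ref{load_defn}) give
\begin{gather*}
\int_0^\infty\!\!\int_0^\infty\varepsilon(t,t')\,dt\,dt'\leq\Delta_{z,z'}+\Delta_{z',z},\\
\Delta_{z,z'}\triangleq\E\Big[V_z\sum_{u\in\pi_z}\ell_{u,z'}(a_u)\Big],
\end{gather*}
where $a_u$ is the output of $u$. Since $V_zV_{z'}$ is the integral of $\one\{V_z>t,V_{z'}>t'\}$ over the thresholds, we obtain
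\begin{align*}
\E[V_zV_{z'}\one\{o(z)=o(z')\}]&\leq\Delta_{z,z'}+\Delta_{z',z},\\
\E\langle G_z,G_{z'}\rangle-\langle\E G_z,\E G_{z'}\rangle&\leq2(\Delta_{z,z'}+\Delta_{z',z}),
\end{align*}
where $G_z=V_zh_{o(z)}$. The loads along a winner are the tolls that it has paid, and these total at most $\sigma_{o(z)}-V_z$. With $Y_2=\sum_z\E V_z^2$, this gives $\sum_{z\neq z'}\Delta_{z,z'}\leq Y-Y_2$. Now expand the squares in the lemma, using $\sum_im_ih_i=\sum_zG_z$. The two expectations are at most $Y_2+2(Y-Y_2)$ and $Y_2+4(Y-Y_2)$ respectively.
\end{proof}

\subsection{Comparison with a coded policy}
The next lemma shows that the tolls do not consume too much of the initial scores.

\begin{lemma}
\label{comparison_lemma}
In a balanced configuration, $\sum_i\sigma_i^2r_i\leq\kappa Y$.
\end{lemma}
\begin{proof}
\emph{1) Reduction to a counting bound.} Run the coded policy on the link states of a copy $\omega'$ of the marks, and let $\mathcal P$ be the paths of Lemma \ref{menger_lemma}. They end at distinct terminals. For a node $u$ on one of them, let $\bar a_u$ and $a_u$ be its input and output along that path. On the path from sensor $i$ to terminal $z$, the squared score starts at $\sigma_i^2$ and ends at no more than $V_z(\omega')^2$. It falls by at most $2\bar a_u\ell_u(a_u)$ at node $u$, and by at most $2\delta\sigma_i^2$ on each of at most $d$ links. Since $2\delta d=1/2$ and $\sum_z\E V_z^2\leq Y$,
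\begin{equation}
\label{toll_sum}
\sum_i\sigma_i^2r_i\leq2Y+4\,\E\sum_{u\in\mathcal P}\bar a_u\ell_u(a_u).
\end{equation}

The \emph{level} of a node is the largest number of nodes on a path ending at it. Levels lie in $\{1,\dots,d\}$ and increase along links. Take marks $\omega$ independent of everything above. For a terminal $z$, a level $h$ and $s,t>0$, let $K$ count the nodes $u\in\mathcal P$ of level $h$ such that
$$\bar a_u>s\quad\textrm{and}\quad V_z(u,a_u)>\max\{t,V_z^{-u}\}\textrm{ in }\omega.$$
The expectation in (\ref{toll_sum}) equals $\sum_z\sum_h\iint\E K\,ds\,dt$. Let $D$ be the event $\{V_z>t,\ \sigma_{o(z)}>s\}$ in $\omega$. Since $\sum_z\iint\Pp(D)\,ds\,dt=Y$, it suffices to prove
\begin{equation}
\label{count_bound}
\E K\leq\big(5+4\ln(3d)\big)\Pp(D).
\end{equation}

\emph{2) Counting disjoint paths.} Call a link \emph{upstream} if it ends at a node of level at most $h$. For the rest of the proof, condition on the marks in $\omega$ of all other links, and let $p$ be the conditional probability of $D$. The functions $V_z(u,\cdot)$ are now fixed for all $u$ of level $h$.

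For $y>0$, call a path from a sensor to a node $u$ of level $h$ \emph{$y$-good} if its input at $u$ exceeds $s$ and its output $a$ satisfies $V_z(u,a)>y$. Let $N_y$ be the largest number of node-disjoint $y$-good paths. It is a function of the upstream marks. With $W=\max\{t,V_z(\omega)\}$, we have
\begin{equation}
\label{K_bound}
K\leq\one_D+N_W(\omega').
\end{equation}
To see this, let $u$ be counted by $K$. If $V_z\leq t$ or $u\notin\pi_z$, then $V_z(u,a_u)>W$. The same holds if $u\in\pi_z$ and $\sigma_{o(z)}\leq s$, since $\bar a_u$ then exceeds the winner's input at $u$. The remaining case requires $D$ and concerns at most one node.

Put $F(y)=\Pp(N_y=0)$. By (BK), $\Pp(N_y\geq j)\leq(1-F(y))^j$. Closing a link lowers $N_y$ by at most one, and it can do so only for the links of a fixed largest family, of which there are at most $dN_y$. So (MR) gives $F(y)\leq\exp(-\E N_y/(3d))$. Together these yield
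\begin{equation}
\label{g_defn}
\E N_y\leq g(F(y)),\quad g(x)\triangleq\min\Big\{\frac{1-x}{x},\,3d\ln\frac1x\Big\}.
\end{equation}
The function $g$ is decreasing, and splitting its integral at $1/(3d)$ gives $\int_0^1g\leq1+2\ln(3d)$.

\emph{3) The distribution of $F(W)$.} We condition on an explored set and then apply (H), in the manner of \cite{BHK}. Let $\mathcal U$ be the set of nodes of level at most $h$ whose actual input in $\omega$ exceeds $s$. Let $V^+$ be the largest $V_z(u,a)$ over the nodes $u\in\mathcal U$ of level $h$, where $a$ is the actual output of $u$. Then $V^+\leq V_z$, and $N_y(\omega)=0$ if and only if $V^+\leq y$. So $F$ is the distribution function of $V^+$. Both $\mathcal U$ and $V^+$ increase with the marks.

For a fixed set $U$, let $V^{-U}$ be the largest value of a path from a sensor to $z$ avoiding $U$, and put $\chi(U,y)=\Pp(V^{-U}\leq y)$. This increases with $U$ and $y$, and is at least $\Pp(V_z\leq y)$. An offer above $s$ can only come from a node with input above $s$. Hence the event $\{\mathcal U=U\}$, and the value of $V^+$ on it, depend only on the marks of links leaving $U$. They are therefore independent of $V^{-U}$.

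If $V^+>t$ and $V^{-\mathcal U}\leq V^+$, then almost surely the winner meets $\mathcal U$, and so its initial score exceeds $s$. Thus
\begin{equation}
\label{p_bound}
p\geq\E\big[\one\{V^+>t\}\chi(\mathcal U,V^+)\big].
\end{equation}
Since $\chi(U,y)\geq\Pp(V_z\leq y)$, the right side is at least the probability that $V^+$ exceeds an independent copy of $W$. That is,
\begin{equation}
\label{upper_part}
\E[1-F(W)]\leq p.
\end{equation}
Next, for $y\geq t$, (\ref{p_bound}) and (H) give
\begin{align*}
p&\geq\E[\one\{V^+>y\}\chi(\mathcal U,y)]\geq(1-F(y))\,\E\chi(\mathcal U,y),\\
\Pp(W\leq y)&\leq\E[\one\{V^+\leq y\}\chi(\mathcal U,y)]\leq F(y)\,\E\chi(\mathcal U,y).
\end{align*}
Hence $\Pp(W\leq y)\leq2pF(y)$ whenever $F(y)\leq1/2$. As $F$ is nondecreasing, it follows that
\begin{equation}
\label{lower_part}
\Pp(F(W)\leq x)\leq2px,\qquad0\leq x\leq1/2.
\end{equation}
Where $F(W)>1/2$ we use $g(x)\leq2(1-x)$ and (\ref{upper_part}). Elsewhere we use (\ref{lower_part}) and the monotonicity of $g$. This gives
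$$\E g(F(W))\leq2p+2p\int_0^{1/2}g\leq\big(4+4\ln(3d)\big)p.$$
Since $W$ is independent of $\omega'$, (\ref{K_bound}) and (\ref{g_defn}) now imply (\ref{count_bound}).
\end{proof}

\subsection{Choice of the configuration}

\begin{lemma}
\label{mass_lemma}
Let $\mu_i\geq0$, with $\mu_i=0$ whenever $r_i=0$, and put $\mathcal E=\sum_{i:r_i>0}\mu_i^2/r_i$. There exist a forwarding rule and random variables $m_i\geq0$, with $m_i=0$ unless measurement $i$ is delivered, such that $\E m_i=\mu_i$ and, whenever all $\|h_i\|\leq1$,
$$\E\sum_im_i^2\leq2\kappa\mathcal E,\qquad\E\Big\|\sum_i(m_i-\mu_i)h_i\Big\|^2\leq4\kappa\mathcal E.$$
\end{lemma}
\begin{proof}
Choose $\bar\sigma>0$ with $\bar\sigma^2r_i>\kappa^2\mathcal E$ whenever $r_i>0$, and fix $\sigma_i=0$ whenever $r_i=0$.

Every load is nondecreasing and vanishes at zero. It is also Lipschitz with a constant $\Lambda$ that depends only on the graph and $\delta$. Indeed, let $a<a'$. The integrand in (\ref{load_defn}) depends on $a$ and on the marks of links leaving $u$ only through the offers $\xi_ea$, and it is at most the largest of them. The laws of $\xi_ea$ and $\xi_ea'$ are within total variation distance $(a'-a)/(\delta a')$. So $\ell_{u,z}(a')-\ell_{u,z}(a)$ is at most $(a'-a)/\delta$ times the out-degree of $u$.

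The configurations with $\Lambda$-Lipschitz tolls form a convex set, which is compact in the uniform norm. Map it into itself by
$$\tau_u\mapsto\ell_u,\qquad\sigma_i\mapsto\min\{\bar\sigma,\max\{0,\sigma_i+\mu_i-\E m_i\}\}.$$
For fixed marks, path values are continuous in the configuration. The integrands defining $\ell_u(a)$ and $\E m_i$ can be discontinuous only at ties between positive values, which have probability zero. By bounded convergence and the common Lipschitz constant, the map is continuous. Schauder's theorem gives a fixed point, which is balanced.

At this point $\E m_i\leq\mu_i$ for all $i$. This follows from the fixed point equation if $\sigma_i>0$, and from $m_i=0$ otherwise. By the Cauchy--Schwarz inequality and Lemma \ref{comparison_lemma},
$$Y\leq\sum_i\sigma_i\mu_i\leq\Big(\mathcal E\sum_i\sigma_i^2r_i\Big)^{1/2}\leq(\kappa\mathcal EY)^{1/2}.$$
Thus $Y\leq\kappa\mathcal E$ and $\sum_i\sigma_i^2r_i\leq\kappa^2\mathcal E$. In particular $\sigma_i<\bar\sigma$, so the fixed point equation also gives $\E m_i\geq\mu_i$. Lemma \ref{variance_lemma} completes the proof.
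\end{proof}

\section{Performance of the Kalman filter with forwarding}
\label{performance_sec}
Once its randomness is fixed, a forwarding rule induces one of finitely many maps from link states to delivered sets. Since the gateway may randomize, the laws of $\theta_k$ attainable by forwarding form a compact convex set. This allows us to use separating hyperplanes.

\begin{lemma}
\label{one_step_lemma}
Let $r=\E\theta_k^{\mathrm c}$ for a coded policy. Let $X>0$ satisfy $C_iXC_i^T\leq\gamma R_{i,k}$ for all $i$, and put $c=2\kappa(1+2\gamma)$. Then some forwarding rule achieves
$$\E\,\Pi_k(X,\theta_k^{\mathrm f})\leq\Pi_k(X,r/c).$$
\end{lemma}
\begin{proof}
By separation, it suffices to find for each matrix $B$ a rule with $\E\Tr B\Pi_k(X,\theta_k^{\mathrm f})B^T\leq\Tr B\Pi_k(X,r/c)B^T$. Let $L_1,\dots,L_M$ attain the minimum in (\ref{variational}) for $r/c$. Apply Lemma \ref{mass_lemma} with $\mu_i=R_{i,k}^{1/2}\|L_i\|$, and ignore the indices with $\mu_i=0$ below.

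The random gains $K_i=L_im_i/\mu_i$ vanish for undelivered measurements, so they are admissible in (\ref{variational}) for $\theta_k^{\mathrm f}$. They satisfy $\E K_i=L_i$ and $R_{i,k}\|K_i\|^2=m_i^2$. Moreover $K_iC_iX^{1/2}=m_ih_i$, where $h_i=L_iC_iX^{1/2}/\mu_i$ has $\|h_i\|^2\leq\gamma$. Splitting the first term of (\ref{variational}) into squared mean and variance, we get
\begin{equation*}
\begin{split}
\E\Tr B\Pi_k(X,\theta_k^{\mathrm f})B^T\leq{}&\big\|\big(B-\textstyle\sum_iL_iC_i\big)X^{1/2}\big\|^2\\
&+4\gamma\kappa\mathcal E+2\kappa\mathcal E.
\end{split}
\end{equation*}
Since $\mathcal E=\sum_iR_{i,k}\|L_i\|^2/r_i$, the right side equals $\Tr B\Pi_k(X,r/c)B^T$.
\end{proof}

\begin{theorem}
\label{main_thm}
Consider any plant and any network of depth $H$ as in Section \ref{model_sec}, and let $\kappa=O(H\log(H+1))$ be given by (\ref{kappa_defn}). For every coded policy the following hold.
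\begin{enumerate}
\item[a)] There is a forwarding policy with
$$\Pp(\theta_{i,k}^{\mathrm f}=1)\geq\frac{1}{2\kappa}\Pp(\theta_{i,k}^{\mathrm c}=1),\quad\forall i,k.$$
\item[b)] If $\beta<\infty$, there is a forwarding policy with
$$\E P_k^{\mathrm f}\leq2\kappa(1+2\beta)\,\E P_k^{\mathrm c},\quad\forall k.$$
\item[c)] If $C_i\E[P_k^{\mathrm c}]C_i^T\leq R_{i,k}/(8\kappa)$ for all $i,k$, then for any $\beta\leq\infty$ there is a forwarding policy with $\E P_k^{\mathrm f}\leq4\kappa\,\E P_k^{\mathrm c}$ for all $k$.
\end{enumerate}
These forwarding policies do not use the packet losses of earlier steps.
\end{theorem}
\begin{proof}
a) Fix $k$ and put $r=\E\theta_k^{\mathrm c}$. Given weights $\alpha_i\geq0$, apply Lemma \ref{mass_lemma} with $\mu_i=r_i\sqrt{\alpha_i}$. Then $\mathcal E=\sum_i\alpha_ir_i$, and by the Cauchy--Schwarz inequality
$$\mathcal E=\E\sum_i\sqrt{\alpha_i}\,\theta_{i,k}^{\mathrm f}m_i\leq\Big(2\kappa\mathcal E\;\E\sum_i\alpha_i\theta_{i,k}^{\mathrm f}\Big)^{1/2}.$$
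So $\E\sum_i\alpha_i\theta_{i,k}^{\mathrm f}\geq\sum_i\alpha_ir_i/(2\kappa)$. As the weights are arbitrary, separation gives a).

b) Let $c=2\kappa(1+2\beta)$, and let $\bar P_k$ be the sequence of Lemma \ref{jensen_lemma} for the coded policy. We choose the rules successively so that $X_k\triangleq\E P_k^{\mathrm f}\leq c\bar P_k$. This holds at $k=0$. Since $X_k\leq\Sigma_k$, Lemma \ref{one_step_lemma} applies to $X_k$ with $\gamma=\beta$. Use its rule in step $k$ with fresh randomness, so that $\theta_k^{\mathrm f}$ is independent of $P_k^{\mathrm f}$. Concavity, monotonicity and (\ref{scaling}) give
\begin{equation*}
\begin{split}
X_{k+1}&\leq\E f_k(X_k,\theta_k^{\mathrm f})\leq f_k(X_k,\E\theta_k^{\mathrm c}/c)\\
&\leq f_k(c\bar P_k,\E\theta_k^{\mathrm c}/c)\leq c\bar P_{k+1}.
\end{split}
\end{equation*}
Lemma \ref{jensen_lemma} finishes the argument. The rule in step $k$ depends on the link probabilities only up to step $k$, so the policy is causal.

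c) Repeat the induction with $c=4\kappa$. Now $X_k\leq c\bar P_k\leq c\,\E P_k^{\mathrm c}$ implies $C_iX_kC_i^T\leq R_{i,k}/2$, so Lemma \ref{one_step_lemma} applies with $\gamma=1/2$.
\end{proof}

\begin{remark}
By b), when $\beta<\infty$, forwarding can keep the expected error covariance bounded whenever some code can. Part c) also covers unstable plants with constant noise variances, provided that each measurement is weak relative to the prediction. The one step criterion of \cite{LQ} is covered by conditioning on the past and applying Lemma \ref{one_step_lemma} with $X=P_k$.
\end{remark}

\section{Networks with a large coding gain}
\label{converse_sec}
We now show that a factor of order $(1+\beta)H$ is unavoidable. Define
$$q_0=1,\qquad q_{h+1}=1-e^{-q_h}.$$
This is the probability that a critical Poisson branching process survives $h$ generations. Since $1/(1-e^{-q})>1/q+1/2$ for $q>0$, we have $1/q_H>1+H/2$.

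\begin{lemma}
\label{butterfly_lemma}
Let $H\geq1$ and $\alpha>q_H$. For all large integers $D$ there is a network of depth $H$, with $M=D^H$ sensors and constant link probabilities, such that in each step:
\begin{enumerate}
\item[a)] if every relay sends the XOR of all packets it receives, then all measurements are recovered, except with probability exponentially small in $D$;
\item[b)] every forwarding policy delivers at most $\alpha M$ measurements in expectation.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a small $\eta\in(0,1/2)$, let $D\geq1/\eta$, and put $D'=\lceil(1+\eta)D\rceil\leq(1+2\eta)D$. For $h=0,\dots,H$, layer $h$ consists of the words in $\{1,\dots,D'\}^h\times\{1,\dots,D\}^{H-h}$. Layer $0$ holds the sensors. A node in layer $h-1$ has a link, open with probability $\eta$, to each node in layer $h$ that agrees with it outside position $h$. Layer $H$ has perfect links to the gateway.

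a) The map from the packets of one layer to those of the next is block diagonal over $\mathbb Z_2$. Each block is a $D'\times D$ matrix of independent Bernoulli$(\eta)$ entries. It annihilates a given vector of weight $j$ with probability $\rho_j^{D'}$, where $\rho_j=(1+(1-2\eta)^j)/2$ decreases from $1-\eta$ to $1/2$. Choose $j_0$ with $2\rho_{j_0}^{1+\eta}<1$. A block fails to be injective with probability at most
$$D^{j_0}(1-\eta)^D+(2\rho_{j_0}^{1+\eta})^D.$$
There are polynomially many blocks, which proves a).

b) Condition on the past. The \emph{parent} of a relay is the node whose packet it copies, if any. Call the nodes in layer $H$, and recursively the parents of useful nodes, \emph{useful}. Every delivered measurement comes from a useful sensor. Let $\alpha_h$ be the expected fraction of useful nodes in layer $h$.

Fix $u$ in layer $h-1$, and condition on all randomness except the states of the links leaving $u$. Its out-neighbors differ in position $h$, which never changes again, so no relay can be reached from two of them. The event that an out-neighbor $w$ is useful and has parent $u$ thus depends on the link $(u,w)$ alone, and requires it to be open. These events are conditionally independent, each with probability $0$ or $\eta$. If $\nu_u$ is the sum of their probabilities, then $u$ is useful with conditional probability $1-(1-\eta)^{\nu_u/\eta}$, which is concave in $\nu_u$.

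A relay has at most one parent, so the average of $\E\nu_u$ over layer $h-1$ is at most $\alpha_hD'/D$. By Jensen's inequality,
$$\alpha_H=1,\qquad\alpha_{h-1}\leq1-(1-\eta)^{(1+2\eta)\alpha_h/\eta}.$$
As $\eta\to0$ this recursion tends to the one defining $q_h$. Hence $\alpha_0\leq\alpha$ for small enough $\eta$.
\end{proof}

\begin{theorem}
\label{converse_thm}
For all $H\geq1$, $\beta\in(0,\infty)$ and $\epsilon>0$, there exist a network of depth $H$, a stable plant whose measurements have SNR $\beta$, and an XOR policy, such that every forwarding policy has
$$\Tr\E P_k^{\mathrm f}\geq(1-\epsilon)\frac{\max\{1,\beta/7\}}{q_H}\Tr\E P_k^{\mathrm c},\quad\forall k\geq1.$$
For small $\epsilon$ the factor exceeds $(1+\beta)(H+2)/16$.
\end{theorem}
\begin{proof}
Use the network of Lemma \ref{butterfly_lemma}, and let $m$ divide $M$. The state has two blocks of dimension $M/m$, with
$$A=\begin{bmatrix}0&0\\aI&0\end{bmatrix},\qquad Q=P_0=I.$$
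Each coordinate of the first block is measured by $m$ sensors with noise variance $1/\beta$. If $j$ of these measurements are recovered, the matching coordinate of the second block has prediction error variance $1+a^2/(1+\beta j)$. The first block has unit variances. By taking $a$ large, it suffices to compare the expectations of $1/(1+\beta j)$, averaged over the coordinates.

For the XOR policy this average is at most $1/(1+\beta m)$ plus a term exponentially small in $D$. Under forwarding the mean of $j$ is at most $\alpha m$. By the inequalities of Jensen and Markov, the average is then at least
$$\max\{1/(1+\alpha\beta m),\ 1-\alpha m\}.$$
With $m=M$ and $D\to\infty$, the resulting bound on the ratio tends to $1/\alpha$. Alternatively, let $m\geq1$ be an integer nearest to $1/(2q_H)$, and let $D\to\infty$ through multiples of $m$. In the limit the bound is at least $\beta m(1-\alpha m)$. Since $q_H\leq1-1/e$,
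$$m(1-q_Hm)\geq\frac{1-q_H^2}{4q_H}>\frac{1}{7q_H}.$$
Taking $\alpha$ close to $q_H$ proves the first statement. The second follows from $\max\{1,\beta/7\}\geq(1+\beta)/8$ and $1/q_H>1+H/2$.
\end{proof}

In the examples of \cite{LQ}, the XOR operation helps when the channels are good or the SNR is low. Theorem \ref{converse_thm} shows that large networks can behave differently once a relay may combine whichever packets it hears. All links before the last hop are poor, and the gain grows with the SNR.

\section{A special case}
\label{special_sec}
For $H=1$ we can find the exact constant for a class of one step criteria. Let $G$ be a nondecreasing submodular function of the recovered set, with $G(\emptyset)=0$. One example is the reduction $f_k(P_k,0)-f_k(P_k,\theta)$ in the error variance of a scalar plant, which is a concave function of $J_k(\theta)$. Another, for any vector plant, is $\ln\det P_k-\ln\det\Pi_k(P_k,\theta)$.

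\begin{theorem}
\label{special_thm}
Let $H=1$, fix a step, and condition on the past. If a coded policy recovers the random set $I^{\mathrm c}$, there is a forwarding rule whose delivered set $I^{\mathrm f}$ satisfies
$$\E G(I^{\mathrm f})\geq(1-1/e)\,\E G(I^{\mathrm c})$$
for all such $G$. The constant cannot be improved, even for the variance reduction of a scalar plant.
\end{theorem}
\begin{proof}
Index the links into the gateway by $j$. Let $Z_j$ be the set, with at most one element, of sensors whose path in Lemma \ref{menger_lemma} ends with link $j$. The relay on link $j$ samples from the conditional law of $Z_j$, given the states of its incoming links and given that link $j$ is open. It forwards the sampled measurement, which it necessarily holds. The set $Z_j'$ that arrives has the law of $Z_j$. On a direct link from a sensor, the same law is obtained by randomly discarding the measurement, which can only lower $G$. The $Z_j'$ are independent, because they depend on disjoint sets of links.

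The rest is the correlation gap argument of \cite{Calinescu,Agrawal}. Let $S_t$ include each $Z_j'$ independently with probability $t$, let $S_t^{-j}$ omit index $j$, and put $\psi(t)=\E G(S_t)$. Take the family $(Z_j)$ independent of all these sets. Then
\begin{align*}
\psi'(t)&=\textstyle\sum_j\E[G(S_t^{-j}\cup Z_j)-G(S_t^{-j})]\\
&\geq\textstyle\sum_j\E[G(S_t\cup Z_j)-G(S_t)]\geq\E G(I^{\mathrm c})-\psi(t),
\end{align*}
by submodularity and monotonicity. Hence $\psi(1)\geq(1-1/e)\E G(I^{\mathrm c})$.

For sharpness, use Lemma \ref{butterfly_lemma} with $H=1$ and identical sensors. As their noise variance grows, the variance reduction becomes proportional to the number of recovered measurements, and $q_1=1-1/e$.
\end{proof}

\section{Conclusion}
For acyclic networks with independent losses and no acknowledgments within a step, the largest factor by which network coding can reduce the expected error covariance lies between constant multiples of $(1+\beta)H$ and $(1+\beta)H\log(H+1)$. It is governed by the number of hops and the SNR of a single measurement, however many sensors, relays and states there are. The logarithm enters only through the bound (\ref{g_defn}) on the number of disjoint paths, and we do not know whether it is necessary. The constants have not been optimized. Computing the tolls efficiently, and choosing them jointly with the transmit powers, remain open.

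\end{document}
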